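\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Eh}{\widehat{\mathbf{E}}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\mar}{\mathrm{mar}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bu}{\mathbf{u}}
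\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ws}{\mathbf{w}^*}

\title{Multiple-Instance Learning of Halfspaces\\ from Dependent Bags under Gaussian Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multiple-instance learning, an example is a bag of $r$ points, and it is labeled positive if at least one of its points is positive. We consider halfspaces on $\R^d$ when a random point of a random bag is Gaussian, but the points of a bag may depend on each other in any way. We give an algorithm that learns to error $\eps$ with sample complexity and running time
\[ (dr/\eps)^{O(\log r)}\;. \]
This is polynomial for every fixed bag size, which to our knowledge was open even for $r=2$, and it is quasi-polynomial in general. We also prove a Statistical Query lower bound of $d^{\Omega(\log r)}$, already for constant $\eps$. Bags of independent points are learnable in time $\poly(d,r,1/\eps)$, so the two results measure the computational cost of dependence.
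\end{abstract}

\section{Introduction}

Multiple-instance learning (MIL) is supervised learning in which labels are attached to sets of points, called bags. A bag is positive exactly when one of its points is. The model was introduced in \cite{DLL97} for predicting drug activity: a molecule is a bag of conformations, and an experiment reveals only whether some conformation binds. The same structure arises when a linear filter is applied to the patches of an image and followed by max-pooling.

This paper concerns the computational complexity of MIL when the points are labeled by a halfspace. If the points of a bag are independent and identically distributed, the problem reduces to learning with random label noise and is solvable in polynomial time \cite{BK98,BFKV98}. However, the conformations of a molecule and the patches of an image are far from independent. If bags are arbitrary, the problem contains that of learning a union of $r$ homogeneous halfspaces: replace $\bx$ by the bag whose $i$-th point has $\bx$ in the $i$-th of $r$ blocks of coordinates and zeros elsewhere. No polynomial-time algorithm is known for that problem when $r=2$, and it is cryptographically hard for large $r$ \cite{KS09}. We study the case in between. A single point has a well-behaved distribution, and nothing is assumed about dependence.

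\begin{definition}[MIL of Halfspaces from Dependent Bags]\label{def:mil}
A bag is a tuple $X=(\bx_1,\dots,\bx_r)\in(\R^d)^r$, where $r\ge2$. A function $h:\R^d\to\{\pm1\}$ labels bags by $h(X)=\max_i h(\bx_i)$. The instance marginal $\bar D$ of a distribution $D$ on bags is the law of a uniformly random point of $X\sim D$. We call $D$ $\sigma$-smooth if $\bar D(E)\le \N_d(E)/\sigma$ for all measurable $E$, where $\N_d$ is the standard Gaussian.

The learner is given $\sigma\in(0,1]$, $\eps\in(0,1/2)$ and i.i.d.\ examples $(X,f(X))$. Here $X$ is drawn from an unknown $\sigma$-smooth $D$ and $f$ is an unknown halfspace. The goal is to output a hypothesis $h$ with $\pr_{X\sim D}[h(X)\ne f(X)]\le\eps$.
\end{definition}

The case $\sigma=1$ says that a random point of a random bag is Gaussian. Even then the joint law of a bag can be singular. For example, $\bx_2,\dots,\bx_r$ may be the images of $\bx_1$ under unknown measure-preserving maps. Algorithms for unions of halfspaces under Gaussian or log-concave distributions on $\R^{dr}$ therefore do not apply. The error has to be measured on bags: if $X=(\bx,-\bx)$, all homogeneous halfspaces give the same labels.

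Efficient MIL without independence has been a concern since the first theoretical work on the model \cite{ALS98}. Sabato and Tishby \cite{ST12} showed that the difficulty is only computational, since halfspaces acting on bags have VC dimension $O(d\log r)$. They also reduced MIL to learning from single points with one-sided error. This is close to the reliable agnostic model of \cite{KKM12}.

The reduction needs accuracy $\poly(\eps/r)$ on single points. For Gaussian marginals, polynomial regression \cite{KKMS08} then takes time $d^{\poly(r/\eps)}$. Diakonikolas, Ren and Zarifis \cite{DRZ24} discovered that reliable learning of Gaussian halfspaces needs only a logarithmic exponent of $d$, and \cite{DIKM26} extended this to smooth marginals. At the required accuracy, the bound of \cite{DIKM26} is
\[ d^{O(m)}\exp\big(m^{O(m)}\big),\qquad m=\Theta\big(\log(r/(\sigma\eps))\big)\;. \]
Neither bound is polynomial for $r=2$, and both are at least exponential in $r$.

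\begin{center}
\emph{Can Gaussian halfspaces be learned in polynomial time from dependent bags of fixed size?\\ How does the complexity grow with the size of the bags?}
\end{center}

\noindent We answer the first question positively. For the second, we give upper and lower bounds with matching exponents of $d$.

\begin{theorem}[Main Result]\label{thm:main}
The following hold for the problem of Definition~\ref{def:mil}.
\begin{enumerate}[label=(\alph*)]
\item There is an algorithm with sample complexity and running time $(dr/(\sigma\eps))^{O(\log r)}$ that, with probability at least $9/10$, outputs a union of $O(\log(1/\eps))$ halfspaces with error at most $\eps$.
\item A single halfspace with the same guarantee can be found with sample complexity and running time $d^{O(\log r)}\,2^{O(\log^2(r/(\sigma\eps)))}$.
\item Let $d$ and $r$ be sufficiently large, with $\log r\le d^{1/3}$. Even for $\sigma=1$ and $\eps=1/4$, every Statistical Query (SQ) algorithm needs $2^{\Omega(\sqrt d)}$ queries or a query of tolerance $d^{-\Omega(\log r)}$.
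\end{enumerate}
\end{theorem}

No margin is assumed, and the threshold of the halfspace is arbitrary. The exponent of $d$ depends on neither $\eps$ nor the bias of the target. In this respect MIL is easier than reliable learning, where such a dependence is necessary for SQ algorithms \cite{DRZ24}. Our algorithms work with samples rather than statistical queries, so part (c) is evidence, in the usual sense, that the exponent $\log r$ cannot be improved.

\subsection{Overview of Techniques}

Our starting point is the main idea of \cite{DRZ24}. If a distribution puts no mass beyond distance $T$ in some direction, then its moments of degree $O(T^2)$ are not Gaussian in that direction. The false positives of a wrong guess for the target have such an empty tail. Their moments therefore suggest an update to the guess. The update cannot be verified, but it is useful with noticeable probability, which is enough for a random walk.

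\paragraph{SQ Lower Bound}
As in \cite{DRZ24}, duality lets us split the one-dimensional Gaussian into two halves that match $m=\Theta(\log r)$ Gaussian moments, with a tail of mass about $m/r$ belonging entirely to one half. Negative bags consist of independent draws from the other half. For positive bags we couple $r$ draws so that one of them always falls in the tail, while any $m$ of them remain independent. Both kinds of bags then match $m$ moments with a bag of independent Gaussians.

\paragraph{Learning Algorithm}
Let $\ws$ be the target weight vector and $\bu$ the current guess. The algorithm has three ingredients.

The first fixes the degree. Choose the threshold of $\bu$ so that false positives are rare, and let $T=\Theta(\sqrt{\log r})$. In the direction of $\ws-\bu$, either the false positives have no mass beyond $T$, or the points of the missed positive bags have mass at least $1/r$ beyond $T$. The first tail is too light for a Gaussian and the second is too heavy. Moments of degree $O(\log r)$ detect both.

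The second turns these moments into an update. All distributions we meet have density at most $\poly(M)$ relative to the Gaussian, where $M=\poly(r/(\sigma\eps))$. After adding Gaussian noise, the gradient of the log-density ratio has norm $O(\sqrt{\log M})$ outside a negligible set. We cannot learn this vector field. We can, however, find by convex programming some field with the same norm bound and the same low-degree moments. We show that the value of any such field at a random point is a good update. A walk with these updates halves the distance to $\ws$ with probability $M^{-O(1)}$.

We need $O(\log M)$ halvings, which gives part (b). The third ingredient stops their costs from multiplying. If typical positive bags have a large margin at the current scale, the walk finds a halfspace that covers a constant fraction of them. Otherwise, an $\Omega(1/r)$ fraction of their points lies in a thin slab, a property that we can test. A volume argument shows that there are only $\poly(M)$ well-separated slabs of this kind. So we can prune the candidates to a list of polynomial size at every scale.

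\paragraph{Technical Comparison with Prior Work}
Conditioning on clean negatives, detecting an empty tail by low-degree moments, and walking with unverified updates all come from \cite{DRZ24}, which builds on \cite{DKKTZ22}. Those papers draw updates from singular subspaces of Hermite tensors. At degree $k$ the guaranteed correlation in \cite{DRZ24} is $(\log M)^{-O(k)}$, and the cost of the walk is exponential in a power of its inverse. The partitioning method of \cite{DIKM26} pays a similar factor. Our bounded vector field removes this loss.

Fitting the gradient of a log-density through Gaussian integration by parts is the idea of score matching \cite{Hyv05,Vin11}. The norm bound we use is a form of the reverse log-Sobolev inequality \cite{BGL14}. Determinant potentials like the one in our volume argument are familiar from outlier removal \cite{DV04}. Covering the positives greedily with one-sided hypotheses is standard; see \cite{KKM12,PV26}. The lower bound uses the duality method of \cite{DKPZ21,DRZ24}, the hidden-direction construction of \cite{DKS17}, and the correlation argument of \cite{FGRVX17}.

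\subsection{Related Work}

Polynomial-time MIL from independent points was first shown for axis-aligned rectangles \cite{LT98,ALS98} and then for all SQ-learnable classes \cite{BK98}. Finding a halfspace consistent with arbitrary bags is NP-complete \cite{DST12}. Recent algorithms for functions of halfspaces \cite{APS26} and for polyhedra with a soft margin \cite{PV26} need little or no distributional structure, but their running time is exponential in $\sqrt d$. Multi-index models under log-concave and smooth marginals are studied in \cite{DKM26,DIKM26}. There the assumption concerns the whole example, which in our setting would be the whole bag.

\subsection{Preliminaries}

Logarithms are natural unless a base is shown, and $\|\cdot\|$ is the Euclidean norm. A halfspace is a function that equals $1$ if $\ip{\bu}{\bx}>t$ and $-1$ otherwise. We allow $\bu=0$, so constant functions are halfspaces. The target has a unit weight vector $\ws$ and a threshold $t^*$. Running times count arithmetic operations, and we do not optimize constants.

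A distribution $\nu$ on $\R^d$ is \emph{$M$-bounded} if $\nu(E)\le M\N_d(E)$ for all $E$. Conditioning on an event of probability $\eta$ multiplies this bound by at most $1/\eta$. The same holds for the instance marginal when a bag distribution is conditioned. For a univariate polynomial $q$ we write $\|q\|_{\N}=\E_{s\sim\N_1}[q(s)^2]^{1/2}$. The orthonormal Hermite polynomials $H_j$ satisfy $sH_j(s)-H_j'(s)=\sqrt{j+1}\,H_{j+1}(s)$.

\begin{fact}[Level-One Inequality]\label{fct:level1}
The mean $\bmm$ of an $A$-bounded distribution satisfies $e^{\|\bmm\|^2/2}\le A$.
\end{fact}
\begin{proof}
By Jensen's inequality, $e^{\|\bmm\|^2}\le\E[e^{\ip{\bmm}{\bx}}]\le Ae^{\|\bmm\|^2/2}$.
\end{proof}

\section{Algorithm for Learning Halfspaces from Dependent Bags}\label{sec:alg}

We work with two distributions. The first, $P$, describes the points of negative bags. The second, $Q$, describes the positive bags that remain to be covered. The \emph{margin} of a bag is $\mar(X)=\max_i\ip{\ws}{\bx_i}-t^*$.

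\begin{definition}[Bounded Pair]
Let $M\ge20r$. A distribution $P$ on $\R^d$ and a distribution $Q$ on bags form an $M$-bounded pair if $P$ and $\bar Q$ are $M$-bounded, $\ip{\ws}{\bx}\le t^*$ almost surely under $P$, and $\mar(X)>0$ almost surely under $Q$.
\end{definition}

\begin{theorem}\label{thm:pair}
Given $M$ and sample access to an $M$-bounded pair, one can find, with probability at least $1-1/M$, a halfspace $h$ such that $P(h(\bx)=1)\le3/M$ and
\begin{enumerate}[label=(\alph*)]
\item $Q(h(X)=1)\ge1/8$, in time $(dM)^{O(\log r)}$; or, with a second algorithm,
\item $Q(h(X)=1)\ge1-3/M$, in time $d^{O(\log r)}M^{O(\log M)}$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Notation:} Let $\ell$ be the least even integer with $2^\ell\ge16r$, and set
\[
T=12\sqrt\ell,\qquad p=(1000T)^2,\qquad \xi=2^{-p},\qquad R=\sqrt{8\log M+4p}\;.
\]
Thus $p$ is a multiple of $4$, both $T^2$ and $p$ are $\Theta(\log r)$, and $T\le R=O(\sqrt{\log M})$.

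\medskip
Section~\ref{ssec:dir} produces the updates and Section~\ref{ssec:walk} analyzes the walk. Section~\ref{ssec:prune} adds the pruning step and completes the algorithm.

\subsection{Finding a Direction from a Non-Gaussian Tail}\label{ssec:dir}

Let $\psi(\bz)$ be the vector of all orthonormal Hermite polynomials on $\R^d$ of total degree at most $p$. It has at most $(d+1)^p$ entries. Set
\[ n=\big\lceil 1000\,M^2R^4(d+1)^{p+1}/\xi^2\big\rceil=d^{O(\log r)}\poly(M)\;. \]

\begin{framed}
\noindent\textbf{Algorithm 1:} \textsc{Direction}. \quad\textbf{Input:} i.i.d.\ points $\bx_1,\dots,\bx_n$ from a distribution $\nu$.
\begin{enumerate}
\item Draw independent $\bg_i\sim\N_d$. Set $\bz_i=(\bx_i+\bg_i)/\sqrt2$ and $\bz_i'=(\bx_i-\bg_i)/\sqrt2$.
\item Among vectors $\ba_1,\dots,\ba_n\in\R^d$ of norm at most $R$, minimize to additive accuracy $\xi$ the function
\[ \Big\|\frac1n\sum_{i=1}^n(\bz_i'-\ba_i)\,\psi(\bz_i)^\top\Big\|_F\;. \]
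\item Output $\ba=\ba_i$ for a uniformly random index $i$.
\end{enumerate}
\end{framed}

Step 2 is a least-squares problem over a product of balls, so it takes polynomial time.

\begin{proposition}\label{prp:dir}
Let $\nu$ be $M^2$-bounded, let $\bv$ be a unit vector, and let $K\ge T$. Suppose that one of the following holds:
\begin{itemize}
\item[(E)] (empty tail) $K=T$ and $\nu(\ip{\bv}{\bx}>T)=0$;
\item[(H)] (heavy tail) $\nu(|\ip{\bv}{\bx}|\ge K)\ge1/(4r)$.
\end{itemize}
Then the output of \textsc{Direction} satisfies $\|\ba\|\le R$ and $\E[\,|\ip{\bv}{\ba}|^p\,]\ge(K/8)^p$.
\end{proposition}

We first show that the population version of the program has a good solution.

\begin{lemma}[A Bounded Field with the Right Moments]\label{lem:field}
Let $\nu$ be $M^2$-bounded and let $(\bz,\bz')$ be distributed as in Step 1. There is a map $\ba^*:\R^d\to\R^d$ with $\|\ba^*(\bz)\|\le R$ everywhere and $\|\E[(\bz'-\ba^*(\bz))\psi(\bz)^\top]\|_F\le\xi$.
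\end{lemma}

\begin{proof}
The map $(\bx,\bg)\mapsto(\bz,\bz')$ is orthogonal, so $(\bz,\bz')$ has density at most $M^2$ relative to $\N_d\otimes\N_d$. Let $F$ be the density of $\bz$ relative to $\N_d$. Let $\bmm(\bz)=\E[\bz'\mid\bz]$, and set $\bmm=0$ where $F=0$. Given $\bz$, the law of $\bz'$ is $M^2/F(\bz)$-bounded. Fact~\ref{fct:level1} therefore gives $F(\bz)\le M^2e^{-\|\bmm(\bz)\|^2/2}$.

Set $\ba^*=\bmm\cdot\ind\{\|\bmm\|\le R\}$. The function $se^{-s^2/2}$ decreases for $s\ge1$, and $R\le e^{R^2/4}$. Hence, for almost every $\bz$,
\[ F(\bz)\,\|\bmm(\bz)-\ba^*(\bz)\|\le M^2Re^{-R^2/2}\le M^2e^{-R^2/4}=e^{-p}\le\xi\;. \]
The matrix in the statement equals $\E_{\bz\sim\N_d}[F(\bz)(\bmm(\bz)-\ba^*(\bz))\psi(\bz)^\top]$. Its entries are Hermite coefficients of $F\cdot(\bmm-\ba^*)$, so Bessel's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:dir}]
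Write $s=\ip{\bv}{\bz_i}$, $s'=\ip{\bv}{\bz_i'}$ and $b=\ip{\bv}{\ba_i}$, viewed as functions of $i$. Let $\Eh$ denote the average over $i$, and let $\|\cdot\|_j$ be the corresponding $L_j$ norm. Put $\beta=\|b\|_p$. We show that $\beta\ge K/6$ with probability at least $7/10$. This suffices, because $0.7\,(K/6)^p\ge(K/8)^p$.

\emph{Three sampling events.}
Comparing with $\N_d\otimes\N_d$ gives
\[ \E\big[\|\bz'-\ba^*(\bz)\|^2\,\|\psi(\bz)\|^2\big]\le2M^2(d+R^2)(d+1)^p\le n\xi^2/10\;. \]
By Lemma~\ref{lem:field} and Chebyshev's inequality, the choice $\ba_i=\ba^*(\bz_i)$ has value at most $2\xi$ with probability at least $9/10$. The computed solution then has value at most $3\xi$. Expanding $q(\ip{\bv}{\cdot})$ in the Hermite basis yields
\begin{equation}\label{eq:fit}
\big|\Eh[(s'-b)\,q(s)]\big|\le3\xi\|q\|_\N\qquad\text{for all $q$ of degree at most $p$.}
\end{equation}

Next, $s-s'=\sqrt2\ip{\bv}{\bg_i}$. Gaussian integration by parts in $\bg_i$ shows that
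\[ (s-s')H_j(s)-H_j'(s)=\sqrt{j+1}\,H_{j+1}(s)-s'H_j(s) \]
has mean zero. Its second moment is at most $M^2(j+2)$, and $\sum_{j=0}^pM^2(j+2)\le M^2R^4\le n\xi^2/10$. So with probability at least $9/10$,
\begin{equation}\label{eq:stein}
\big|\Eh[(s-s')\,q(s)-q'(s)]\big|\le\xi\|q\|_\N\qquad\text{for all $q$ of degree at most $p$.}
\end{equation}

Finally, in case (H) the symmetry of $\bg_i$ gives $\pr[|s|\ge K/\sqrt2]\ge1/(8r)$. Since $n\ge320r$, Chebyshev's inequality shows that, with probability at least $9/10$, at least a $1/(16r)$ fraction of the indices has $|s|\ge K/\sqrt2$. From now on we assume these events.

\emph{A moment bound.}
We claim that
\begin{equation}\label{eq:mom}
\|s\|_j\le2\sqrt j+\beta\qquad\text{for every even $j$ with $2\le j\le p$.}
\end{equation}
Take $q(s)=s^{j-1}$, for which $\|q\|_\N^2=(2j-3)!!\le j^{j-1}$. Adding \eqref{eq:fit} and \eqref{eq:stein} and applying H\"older's inequality gives
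\[ \|s\|_j^j\le(j-1)\|s\|_j^{j-2}+\beta\|s\|_j^{j-1}+4\xi\,j^{(j-1)/2}\;. \]
If $\|s\|_j\ge\sqrt j$, dividing by $\|s\|_j^{j-1}$ gives $\|s\|_j\le\sqrt j+\beta+4\xi$. This proves \eqref{eq:mom}.

\emph{Case (H).}
We have $\|s\|_\ell\ge(16r)^{-1/\ell}K/\sqrt2\ge K/3$. Since $2\sqrt\ell=T/6\le K/6$, inequality \eqref{eq:mom} gives $\beta\ge K/6$.

\emph{Case (E).}
Suppose for a contradiction that $\beta\le T$. Then $\|s\|_p\le3\sqrt p$ by \eqref{eq:mom}. Let $k=p/2$, which is even, and define
\[ W=1+\frac{s}{30\sqrt p}\;,\qquad q(s)=W^k\ge0\;,\qquad \mu_j=\Eh[|W|^j]\;. \]
Since $\|W-1\|_p\le0.1$, we have $0.9^j\le\mu_j\le1.1^j$ for $1\le j\le p$. We bound $\Eh[q'(s)]$ from both sides.

H\"older's inequality gives $\mu_k\le\mu_{k-1}(\mu_{2k-1}/\mu_{k-1})^{1/k}\le1.4\,\mu_{k-1}$. Where $W<0$ we have $|W|\le|W-1|$, so $\Eh[|W|^{k-1}\ind\{W<0\}]\le0.1^{k-1}\le\mu_{k-1}/9$. Therefore $\Eh[W^{k-1}]\ge\frac79\mu_{k-1}\ge\mu_k/2$, and
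\begin{equation}\label{eq:lower}
\Eh[q'(s)]=\frac{k}{30\sqrt p}\,\Eh[W^{k-1}]\ge\frac{\sqrt p}{120}\,\mu_k>8T\mu_k\;.
\end{equation}

On the other hand, the empty tail means that $s+s'=\sqrt2\ip{\bv}{\bx_i}\le2T$ for every $i$, almost surely. Write $s-s'=(s+s')-2s'$ and use \eqref{eq:stein} followed by \eqref{eq:fit}. This gives
\[ \Eh[q'(s)]\le2T\mu_k+2\big|\Eh[b\,q(s)]\big|+7\xi\|q\|_\N\;. \]
Two applications of H\"older's inequality show that
\[ \big|\Eh[b\,q(s)]\big|\le\beta\,\|q(s)\|_1^{1-2/p}\,\|q(s)\|_2^{2/p}=\beta\mu_k\big(\mu_p/\mu_k^2\big)^{1/p}\le2T\mu_k\;. \]
The $L_p$ norm of a standard Gaussian is at most $\sqrt p$, so $\|q\|_\N\le1.1^k\le2^k\mu_k$ and $7\xi\|q\|_\N\le\mu_k$. Altogether $\Eh[q'(s)]\le(6T+1)\mu_k$, which contradicts \eqref{eq:lower}. Hence $\beta>T=K$.
\end{proof}

\subsection{Random Walk Towards the Target}\label{ssec:walk}

We begin by drawing a \emph{validation sample} of size $n_0=O(M^2(d\log r+\log M))$ from each of $P$, $\bar Q$ and $Q$. Halfspaces and slabs have VC dimension $O(d)$, and halfspaces acting on bags have VC dimension $O(d\log r)$ \cite[Theorem 6]{ST12}. By the VC theorem, with probability at least $1-1/(2M)$, the empirical probabilities of all these sets, open or closed, are within $1/M$ of the true ones. We fix such a sample. All later samples are fresh.

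For any $\bu\in\R^d$, not necessarily of unit length, let $t(\bu)$ be the $\lceil2n_0/M\rceil$-th largest value of $\ip{\bu}{\bx}$ on the validation sample from $P$. Let $h_\bu$ be the halfspace $\ip{\bu}{\bx}>t(\bu)$. Then
\begin{equation}\label{eq:thr}
P\big(\ip{\bu}{\bx}\ge t(\bu)\big)\ge1/M\qquad\text{and}\qquad P\big(h_\bu(\bx)=1\big)\le3/M\;.
\end{equation}
So every $h_\bu$ has few false positives, and our task is to make it cover $Q$. Call $\bu$ \emph{active} if $Q(h_\bu(X)=-1)\ge1/M$. For an active $\bu$, the following three distributions are $M^2$-bounded:
\begin{itemize}
\item $\nu_1$, which is $P$ conditioned on $\ip{\bu}{\bx}\ge t(\bu)$;
\item $\nu_2$, the instance marginal of $Q$ conditioned on $h_\bu(X)=-1$;
\item $\nu_3=\bar Q$.
\end{itemize}

An \emph{update at $\bu$} is the following random vector $\ba$. Choose one of the three distributions uniformly. Try to obtain $n$ points from it by rejection sampling, with at most $2Mn$ draws. If this fails, set $\ba=0$. Otherwise, run \textsc{Direction} and multiply its output by a random sign.

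We say that $\bu\ne\ws$ has \emph{drift $K$} if, with $\bv=(\ws-\bu)/\|\ws-\bu\|$,
\[ \E\big[\max(\ip{\bv}{\ba},0)^p\big]\ge(K/10)^p\;. \]
Since $\|\ba\|\le R$, no vector has drift larger than $10R$.

\begin{lemma}[Light or Heavy Tail]\label{lem:drift}
Let $\bu\ne\ws$ be active. Then $\bu$ has drift $T$. Moreover, if some $\nu_i$ satisfies (H) for $\bv$ and some $K\ge T$, then $\bu$ has drift $K$.
\end{lemma}

\begin{proof}
Suppose that some $\nu_i$ satisfies (E) or (H). It is chosen with probability $1/3$. By Markov's inequality, the rejection sampling succeeds with probability at least $1/2$, and given success the points are i.i.d.\ from $\nu_i$. The random sign costs another factor $1/2$. By Proposition~\ref{prp:dir}, the expectation above is at least $(K/8)^p/12\ge(K/10)^p$.

It remains to find such a distribution for $K=T$. Let $\be=\ws-\bu$ and $\theta=\|\be\|$. If $t^*-t(\bu)\le T\theta$, then $\ip{\be}{\bx}\le t^*-t(\bu)\le T\theta$ almost surely under $\nu_1$. So $\nu_1$ satisfies (E). Otherwise, consider a positive bag missed by $h_\bu$. It contains a point with $\ip{\ws}{\bx}>t^*$ and $\ip{\bu}{\bx}\le t(\bu)$, and this point has $\ip{\be}{\bx}>T\theta$. So $\nu_2(\ip{\bv}{\bx}>T)\ge1/r$, and $\nu_2$ satisfies (H).
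\end{proof}

The procedure $\textsc{Stage}(\bu,\rho,K)$ sets
\[ \lambda=\frac{\rho K}{40R^2}\;,\qquad N_K=\Big\lceil\frac{1600R^2}{K^2}\Big\rceil\;. \]
It makes $N_K$ steps $\bu\leftarrow\bu+\lambda\ba$, each with a fresh update at the current $\bu$. It returns one of the $N_K+1$ iterates, chosen uniformly. Let $\Ball(\rho)$ be the closed ball of radius $\rho$ around $\ws$.

\begin{lemma}[Halving the Distance]\label{lem:stage}
Let $\G\subseteq\R^d$, and suppose that every vector in $\Ball(\rho)\setminus(\G\cup\Ball(\rho/2))$ has drift $K$. If $\bu\in\G\cup\Ball(\rho)$, then $\textsc{Stage}(\bu,\rho,K)$ returns a vector in $\G\cup\Ball(\rho/2)$ with probability at least $8^{-pN_K}$.
\end{lemma}

\begin{proof}
Let $\G'=\G\cup\Ball(\rho/2)$, $\kappa=K/20$ and $\Delta=\lambda^2R^2$. Then $\lambda\rho\kappa=2\Delta$ and $\rho^2\le N_K\Delta$. Consider a vector $\bu\in\Ball(\rho)\setminus\G'$ at distance $\theta>\rho/2$ from $\ws$, and let $b=\ip{\bv}{\ba}$.

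There is an integer $j\ge1$ with $\pr[b\ge j\kappa]\ge4^{-pj}$. Indeed, if there were none, then $j+1\le2^j$ would give
\[ \E[\max(b,0)^p]\le\kappa^p\Big(1+\sum_{j\ge1}(j+1)^p4^{-pj}\Big)\le2\kappa^p<(K/10)^p\;. \]
On the event $b\ge j\kappa$, the squared distance to $\ws$ after the step is
\[ \theta^2-2\lambda\theta b+\lambda^2\|\ba\|^2\le\theta^2-2j\Delta+\Delta\le\theta^2-j\Delta\;. \]
This event has positive probability, so $j\Delta\le\theta^2$.

We now show by induction on $N\ge0$ that a walk started in $\Ball(\rho)$, at squared distance at most $N\Delta$ from $\ws$, visits $\G'$ within $N$ steps with probability at least $4^{-pN}$. This is trivial if it starts in $\G'$, which includes the case $N=0$. Otherwise take $j$ as above, so that $1\le j\le N$. With probability at least $4^{-pj}$, the next iterate is in $\Ball(\rho)$ at squared distance at most $(N-j)\Delta$. The induction hypothesis completes the step.

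Thus some iterate of \textsc{Stage} lies in $\G'$ with probability at least $4^{-pN_K}$. This also holds if the input is in $\G$. Such an iterate is returned with probability at least $1/(N_K+1)\ge2^{-N_K}$.
\end{proof}

Applying this lemma $O(\log M)$ times in a row proves Theorem~\ref{thm:pair}(b); see Appendix~\ref{app:proper}.

\subsection{Pruning the Candidates}\label{ssec:prune}

Let $\delta^*$ be a median of $\mar(X)$ under $Q$. At least half of the bags have a point in the slab $t^*<\ip{\ws}{\bx}\le t^*+\delta^*$, so
\begin{equation}\label{eq:slab}
\bar Q\big(t^*<\ip{\ws}{\bx}\le t^*+\delta^*\big)\ge1/(2r)\;.
\end{equation}
The left side is at most $M\delta^*/\sqrt{2\pi}$. Hence $\delta^*\ge1/(rM)>M^{-2}$.

Call $\bu$ \emph{good} if $Q(h_\bu(X)=1)\ge1/4$. A vector that is not good is active. Call $\bu$ \emph{$\delta$-thin} if $\bar Q(|\ip{\bu}{\bx}-c|\le\delta)\ge1/(4r)$ for some $c\in\R$. The goal of the walk at scale $\delta$ is to reach the set
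\[
\G_\delta=\begin{cases}
\{\text{good vectors}\}&\text{if }\delta<\delta^*,\\
\{\text{good vectors}\}\cup\{\text{$\delta$-thin vectors in }\Ball(\delta)\}&\text{if }\delta\ge\delta^*.
\end{cases}
\]
Until this goal is reached, the drift grows as the walk approaches $\ws$.

\begin{lemma}\label{lem:grow}
For all $\rho,\delta>0$, every $\bu\in\Ball(\rho)\setminus\G_\delta$ differs from $\ws$ and has drift $\max(T,\delta/(2\rho))$.
\end{lemma}

\begin{proof}
The vector $\bu$ is not good, so it is active. Let $\be=\ws-\bu$. We claim that if $\|\be\|\le\delta$, then
\begin{equation}\label{eq:heavy}
\nu_i\big(|\ip{\be}{\bx}|\ge\delta/2\big)\ge1/(4r)\qquad\text{for some }i\in\{1,2,3\}\;.
\end{equation}
There are three cases.
\begin{enumerate}
\item Suppose that $\delta<\delta^*$ and $t(\bu)\ge t^*+\delta/2$. Then $\ip{\be}{\bx}\le t^*-t(\bu)\le-\delta/2$ almost surely under $\nu_1$.
\item Suppose that $\delta<\delta^*$ and $t(\bu)<t^*+\delta/2$. The bags that have margin at least $\delta^*$ and are missed by $h_\bu$ have $Q$-mass at least $1/2-1/4$. Each contains a point with $\ip{\be}{\bx}\ge t^*+\delta^*-t(\bu)>\delta/2$. So \eqref{eq:heavy} holds for $\nu_2$.
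\item Suppose that $\delta\ge\delta^*$. Then $\bu$ is not $\delta$-thin, so $\bar Q(\ip{\bu}{\bx}\in[t^*-\delta/2,\,t^*+3\delta/2])<1/(4r)$. A point of the slab in \eqref{eq:slab} that is outside this event has $|\ip{\be}{\bx}|\ge\delta/2$. So \eqref{eq:heavy} holds for $\nu_3$.
\end{enumerate}
The claim shows in particular that $\be\ne0$. If $\delta/(2\rho)\le T$, the first part of Lemma~\ref{lem:drift} applies. Otherwise $\|\be\|\le\rho<\delta$, and \eqref{eq:heavy} implies (H) with $K=\delta/(2\rho)$. The second part of that lemma then applies.
\end{proof}

Set $B=10^5r^2$. The procedure $\textsc{Walk}(\bu,\delta)$ starts with $\rho=B\delta$. As long as $\rho\ge\delta/(20R)$, it replaces $\bu$ by $\textsc{Stage}(\bu,\rho,\max(T,\delta/(2\rho)))$ and halves $\rho$. It then returns $\bu$. It does not need to know $\delta^*$.

\begin{lemma}\label{lem:walk}
$\textsc{Walk}(\bu,\delta)$ makes $O(\log M)$ steps. If $\bu\in\Ball(B\delta)$, it returns a vector in $\G_\delta$ with probability at least $M^{-O(\log r)}$.
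\end{lemma}

\begin{proof}
There are $O(\log(BR))=O(\log M)$ stages. Of these, $O(\log(BT))=O(\log r)$ have $K=T$. In the others, $K$ exceeds $T$ and doubles from one stage to the next. The total number of steps is therefore
\[ \sum N_K=O(\log M)+O(R^2\log r/T^2)=O(\log M)\;. \]
By Lemmas~\ref{lem:stage} and~\ref{lem:grow}, with probability at least $8^{-p\sum N_K}=M^{-O(\log r)}$ the output lies in $\G_\delta\cup\Ball(\rho)$, where $\rho<\delta/(20R)$ is the final radius. By Lemma~\ref{lem:grow}, a vector in $\Ball(\rho)\setminus\G_\delta$ would have drift larger than $10R$. So there is no such vector.
\end{proof}

The last ingredient is a bound on the number of thin vectors. It does not depend on $d$ or on the scale. The proof is in Appendix~\ref{app:pack}.

\begin{lemma}[Few Heavy Slabs]\label{lem:pack}
Let $\nu$ be $M$-bounded, $\alpha\in(0,1)$ and $\delta>0$. Let $U\subseteq\R^d$ be a finite set with pairwise distances larger than $256\delta/\alpha^2$. Suppose that for every $\bu\in U$ there is $c_\bu\in\R$ with $\nu(|\ip{\bu}{\bx}-c_\bu|\le\delta)\ge\alpha$. Then $|U|\le(4M/\alpha)^4$.
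\end{lemma}

\begin{framed}
\noindent\textbf{Algorithm 2:} Covering a Constant Fraction of the Positive Bags.

\noindent\textbf{Input:} $M$ and sample access to an $M$-bounded pair $(P,Q)$.
\begin{enumerate}
\item Draw the validation sample and set $U=\{\mathbf 0\}$.
\item For $\delta=2^{-j}$, $j=0,1,\dots,\lceil2\log_2M\rceil$:
\begin{enumerate}
\item For each $\bu\in U$, run $\textsc{Walk}(\bu,\delta)$ independently $M^{C\log r}$ times, where $C$ is a large constant. Record all outputs.
\item Keep those outputs $\bu'$ of this round for which some slab $|\ip{\bu'}{\bx}-c|\le\delta$ contains at least a $1/(5r)$ fraction of the validation sample from $\bar Q$.
\item Replace $U$ by a maximal subset of the kept vectors with pairwise distances larger than $25600r^2\delta$.
\end{enumerate}
\item Among all recorded vectors $\bu$, return the $h_\bu$ that covers the most validation bags.
\end{enumerate}
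\end{framed}

\begin{proof}[Proof of Theorem~\ref{thm:pair}(a)]
Recall that $1/M\le1/(20r)$. Every $\delta$-thin output is therefore kept in Step 2(b), and every kept vector has a slab of $\bar Q$-mass at least $1/(10r)$. Lemma~\ref{lem:pack} with $\alpha=1/(10r)$ shows that $|U|\le(40rM)^4$ throughout. (We abort if $U$ is larger, which happens only for a bad validation sample.) Step 2(b) is done by sorting and Step 2(c) greedily. The running time is thus $(dM)^{O(\log r)}$.

We claim that at the start of each round, either a good vector has been recorded or $U$ meets $\Ball(B\delta)$. This holds in the first round because $\|\ws\|=1$. Suppose that $U$ meets $\Ball(B\delta)$. By Lemma~\ref{lem:walk}, some output $\bu'$ lies in $\G_\delta$, except with probability $M^{-3}$. If $\bu'$ is not good, it is $\delta$-thin and lies in $\Ball(\delta)$. It is then kept. By maximality, the new $U$ contains a vector within distance $(25600r^2+1)\delta\le B\delta/2$ of $\ws$. This proves the claim.

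In the last round $\delta\le M^{-2}<\delta^*$, so $\G_\delta$ contains only good vectors. Hence a good vector is recorded. The total failure probability, including that of the validation sample, is at most $1/M$. The returned halfspace covers $Q$-mass at least $1/4-2/M\ge1/8$, and \eqref{eq:thr} bounds its false positives.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
Set $M=(20r/(\sigma\eps))^2$. All estimates below have accuracy $\eps/8$, with total failure probability at most $1/100$. First estimate $\pr[f(X)=-1]$. If the estimate is at most $3\eps/8$, output the constant $1$. Otherwise this probability is at least $\eps/4$, and the instance marginal $P$ of the negative bags is $4/(\sigma\eps)$-bounded.

For (a), maintain a union $H$ of halfspaces, initially empty. In each round, estimate the probability of the event $\{f(X)=1,\ H(X)=-1\}$. If the estimate is at most $3\eps/8$, output $H$. Otherwise let $Q$ be $D$ conditioned on this event, which has probability at least $\eps/4$. Then $(P,Q)$ is an $M$-bounded pair, and each sample from it costs $O(1/\eps)$ examples in expectation. Add to $H$ the halfspace given by Theorem~\ref{thm:pair}(a).

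Each round multiplies the mass of the missed positive bags by at most $7/8$. So the number $J$ of halfspaces satisfies $J\le1+8\log(4/\eps)\le33/\eps$. At the end, false negatives have mass at most $\eps/2$. False positives have mass at most $J\cdot r\cdot3/M\le\eps/2$. The calls to Theorem~\ref{thm:pair} fail with total probability at most $33/(\eps M)<1/40$. By Markov's inequality, capping the rejection sampling at $100$ times the bound on its expected cost adds failure probability at most $1/100$.

For (b), do a single round with Theorem~\ref{thm:pair}(b). If a halfspace is computed, its error is at most $3r/M+3/M\le\eps$.
\end{proof}

\section{Matching SQ Lower Bound}\label{sec:lb}

An SQ algorithm \cite{Kea98} accesses labeled bags through queries $\phi(X,y)\in[-1,1]$. A query of tolerance $\tau$ may be answered by any number within $\tau$ of $\E[\phi(X,y)]$. A query can depend on the whole bag. The following theorem implies Theorem~\ref{thm:main}(c).

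\begin{theorem}[SQ Lower Bound]\label{thm:sq}
Let $d$ and $r$ be sufficiently large, with $\log r\le d^{1/3}$, and let $\tau=d^{-(\log r)/100}$. Consider an SQ algorithm whose queries have tolerance at least $\tau$. Suppose that it achieves error less than $1/2-\tau$ with probability at least $2/3$, whenever each of $\bx_1,\dots,\bx_r$ has law $\N_d$ and the bags are labeled by a halfspace. Then it makes $2^{\Omega(\sqrt d)}$ queries.
\end{theorem}

\paragraph{Proof Overview}
We construct one-dimensional positive and negative bags whose low-degree moments are Gaussian. We then place them along a hidden direction. Set
\[ m=\lfloor(\log r)/10\rfloor,\qquad\alpha=\frac{m+1}{2r}\;, \]
and let $t$ satisfy $\pr_{z\sim\N_1}[z>t]=\alpha$. The first lemma is the moment-matching construction of \cite{DRZ24} with an added $L_2$ bound. It is proved in Appendix~\ref{app:lb}.

\begin{lemma}\label{lem:g}
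There is $g:\R\to[-1,1]$ such that $g=1$ on $(t,\infty)$ and, for $z\sim\N_1$, we have $\E[g(z)^2]\le2\alpha$ and $\E[g(z)z^j]=0$ for $0\le j\le m$.
\end{lemma}

Let $A_\pm$ be the distributions with densities $1\pm g$ relative to $\N_1$. Both match the first $m$ moments of $\N_1$, and their average is $\N_1$. Also, $A_-(z>t)=0$ and $A_+(z>t)=2\alpha$.

\begin{lemma}[Moment-Matching Bags]\label{lem:bags}
There are probability densities $F_+,F_-$ relative to $\N_r$ such that:
\begin{enumerate}[label=(\roman*)]
\item almost surely, $\max_iz_i>t$ under $F_+$ and $\max_iz_i\le t$ under $F_-$;
\item under $F_\pm$, each coordinate has law $A_\pm$;
\item both match all moments of $\N_r$ of total degree at most $m$;
\item $\E_{\N_r}[F_\pm^2]\le4e^{m+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi(z)=1$ for $z\le t$ and $\varphi(z)=-(1-2\alpha)/(2\alpha)$ for $z>t$. Then $\E_{A_+}[\varphi]=0$. With $I$ a uniformly random subset of $[r]$ of size $m+1$, define
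\[ \omega(\bz)=1-\E_I\Big[\prod_{i\in I}\varphi(z_i)\prod_{i\notin I}\ind\{z_i\le t\}\Big]\;. \]
Set $F_-(\bz)=\prod_i(1-g(z_i))$ and $F_+(\bz)=\omega(\bz)\prod_i(1+g(z_i))$.

Suppose that exactly $j$ coordinates of $\bz$ exceed $t$. The product inside the expectation vanishes unless $I$ contains all of them. This has probability at most $((m+1)/r)^j=(2\alpha)^j$, and the product then has absolute value at most $(2\alpha)^{-j}$. So $0\le\omega\le2$. For $j=0$ we have $\omega=0$, which gives (i).

Now let $\bz\sim A_+^{\otimes r}$ and let $\chi$ be an integrable function of at most $m$ coordinates. Every $I$ contains an index $i$ on which $\chi$ does not depend. The factor $\varphi(z_i)$ has mean zero and is independent of the other factors. Thus $\E[\omega\chi]=\E[\chi]$. It follows that $F_+$ is a probability density under which any $m$ coordinates are independent with law $A_+$. A monomial of degree at most $m$ involves at most $m$ coordinates, so (ii) and (iii) hold. Finally, $\E_{\N_r}[F_\pm^2]\le4(1+2\alpha)^r\le4e^{m+1}$.
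\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Let $D_0$ be the law of a bag of $r$ independent points from $\N_d$ with an independent uniform label $y$. For a unit vector $\bv$, let $D_\bv$ have density
\[ L_\bv(X,y)=F_y\big(\ip{\bv}{\bx_1},\dots,\ip{\bv}{\bx_r}\big) \]
relative to $D_0$. By Lemma~\ref{lem:bags}(i) and (ii), the bags of $D_\bv$ are labeled by the halfspace $\ip{\bv}{\bx}>t$, and each $\bx_i$ has law $\N_d$.

Two random unit vectors satisfy $|\ip{\bu}{\bv}|>d^{-1/4}$ with probability at most $2e^{-\sqrt d/2}$. So there is a set $V$ of $2^{\Omega(\sqrt d)}$ unit vectors with pairwise inner products at most $d^{-1/4}$ in absolute value. Under $D_0$, the projections of a bag on $\bu$ and on $\bv$ are $\ip{\bu}{\bv}$-correlated standard Gaussian vectors in $\R^r$. Let $F_y^{[j]}$ be the degree-$j$ part of the Hermite expansion of $F_y$. Mehler's formula \cite[Chapter 11]{OD14} and Lemma~\ref{lem:bags}(iii) give
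\[ \E_{D_0}[(L_\bu-1)(L_\bv-1)]=\frac12\sum_{y=\pm1}\sum_{j>m}\ip{\bu}{\bv}^j\,\E_{\N_r}\big[(F_y^{[j]})^2\big]\;. \]
By (iv), this is at most $\beta=4e^{m+1}$ for $\bu=\bv$. For distinct $\bu,\bv\in V$ it is at most $\zeta=\beta d^{-(m+1)/4}$. For large $d$ we have $2\zeta\le d^{-(m+1)/5}\le\tau^2$.

Fix a query $\phi$, and let $S$ be the set of $\bv\in V$ with $\E_{D_\bv}[\phi]-\E_{D_0}[\phi]>\tau$. By Cauchy--Schwarz,
\[ |S|^2\tau^2\le\E_{D_0}\Big[\Big(\sum_{\bv\in S}(L_\bv-1)\Big)^2\Big]\le|S|\beta+|S|^2\zeta\;. \]
Hence $|S|\le\beta/\zeta=d^{(m+1)/4}$. The same holds for $-\phi$. So $\E_{D_0}[\phi]$ is a valid answer for all but $2d^{(m+1)/4}=2^{o(\sqrt d)}$ vectors of $V$.

Let the oracle answer $\E_{D_0}[\phi]$ whenever this is valid. Fix the random bits of the algorithm, and regard the error of its output as one more query. Every hypothesis has error $1/2$ under $D_0$. After $N$ queries, the error is therefore at least $1/2-\tau$ for all but $(N+1)2^{o(\sqrt d)}$ vectors of $V$. Averaging over $\bv\in V$ and over the random bits shows that success probability $2/3$ requires $N\ge2^{\Omega(\sqrt d)}$.
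\end{proof}

\section{Conclusions and Open Problems}

We showed that halfspaces are learnable in polynomial time from arbitrarily dependent bags of any fixed size, when the instance marginal is Gaussian or smooth with respect to it. The exponent grows logarithmically with the bag size, and SQ algorithms cannot do better in their dependence on $d$.

Several questions remain. Can the running time be improved to $(dr)^{O(\log r)}\poly(1/\eps)$? Can a single halfspace be found in polynomial time for fixed $r$? Our proofs use both Gaussian integration by parts and the absence of label noise. Do similar bounds hold for log-concave instance marginals, or for noisy bag labels?

\appendix
\section*{Appendix}

\section{Omitted Proofs from Section~\ref{sec:alg}}

\subsection{Proof of Lemma~\ref{lem:pack}}\label{app:pack}

By rescaling the vectors we may assume $\delta=1$. Let $\beta=4/\alpha$ and $\Gamma=(2\beta)^2$, so that distances in $U$ exceed $4\Gamma$. Let $S_\bu=\{\bx:|\ip{\bu}{\bx}-c_\bu|\le1\}$.

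Let $A_0$ be the set of points that lie in at least an $\alpha/2$ fraction of the slabs. The expected fraction under $\nu$ is at least $\alpha$, so $\nu(A_0)\ge\alpha/2\ge1/\beta$. For a set $A\subseteq A_0$ of positive measure, call $\bu$ \emph{popular for $A$} if $\nu(S_\bu\mid A)\ge1/\beta$. The average of $\nu(S_\bu\mid A)$ over $U$ is at least $\alpha/2=2/\beta$. So at least $|U|/\beta$ vectors are popular for $A$.

We select vectors greedily, starting from $\Sigma_0=\mathbf I$. If some $\bu\in U$ is popular for $A_i$ and satisfies $\bu^\top\Sigma_i^{-1}\bu>\Gamma^2$, set
\[ \bu_{i+1}=\bu,\qquad A_{i+1}=A_i\cap S_\bu,\qquad\Sigma_{i+1}=\Sigma_i+\bu\bu^\top\;. \]
Otherwise stop. Write $Z_i=\det(\Sigma_i)^{1/2}$. Since $\det\Sigma_{i+1}=(1+\bu^\top\Sigma_i^{-1}\bu)\det\Sigma_i$, we have $Z_i\ge\Gamma^i=(2\beta)^{2i}$. Popularity gives $\nu(A_i)\ge\beta^{-(i+1)}$. On the other hand, $\ind\{|s|\le1\}\le2e^{-s^2/2}$, and completing the square gives
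\[ \N_d(A_i)\le2^i\,\E_{\bx\sim\N_d}\Big[\exp\Big(-\tfrac12\sum_{j\le i}(\ip{\bu_j}{\bx}-c_{\bu_j})^2\Big)\Big]\le2^i/Z_i\;. \]
Since $\nu$ is $M$-bounded, $Z_i\le M\beta(2\beta)^i$. Comparing the two bounds on $Z_i$ yields
\[ (2\beta)^i\le M\beta\qquad\text{and}\qquad Z_i\le(M\beta)^2\;. \]
In particular, the process stops at some index $k$.

At that point, all vectors popular for $A_k$ lie in the ellipsoid $E=\{\bu:\bu^\top\Sigma_k^{-1}\bu\le\Gamma^2\}$. Let $V$ be the span of $\bu_1,\dots,\bu_k$. The matrix $\Sigma_k$ preserves $V$ and is the identity on $V^\perp$. So a vector of $E$ has its projection on $V$ in $E\cap V$, and its projection on $V^\perp$ has norm at most $\Gamma$. The projections of the popular vectors on $V$ are therefore more than $2\Gamma$ apart.

If $V=\{\mathbf 0\}$, there is only one popular vector. Otherwise, the balls of radius $\Gamma$ in $V$ around the projections are disjoint. They lie in $2(E\cap V)$, because $\Sigma_k\succeq\mathbf I$. Comparing volumes shows that there are at most $2^{\dim V}Z_k\le(M\beta)^3$ popular vectors. Hence $|U|\le\beta(M\beta)^3\le(M\beta)^4$.\qed

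\subsection{Proof of Theorem~\ref{thm:pair}(b)}\label{app:proper}

We first show that every active $\bu$ satisfies $\|\ws-\bu\|\ge M^{-5}$. Let $\be=\ws-\bu$ and $\tau=1/(2rM^2)$. A bag of margin at most $2\tau$ has a point in the slab $t^*<\ip{\ws}{\bx}\le t^*+2\tau$. So these bags have $Q$-mass at most $rM\cdot2\tau/\sqrt{2\pi}\le1/(2M)$. Since $\bu$ is active, at least half of the bags missed by $h_\bu$ have margin larger than $2\tau$.

If $t(\bu)<t^*+\tau$, each such bag contains a point with $\ip{\be}{\bx}>\tau$. If $t(\bu)\ge t^*+\tau$, then $\ip{\be}{\bx}\le-\tau$ almost surely under $\nu_1$. So one of $\nu_1,\nu_2$ gives mass at least $1/(2r)$ to the event $|\ip{\be}{\bx}|\ge\tau$. By $M^2$-boundedness and Chebyshev's inequality, this mass is at most $M^2\|\be\|^2/\tau^2$. Thus $\|\be\|\ge\tau/(M\sqrt{2r})\ge M^{-5}$.

Now start from $\bu=\mathbf 0$ and $\rho=1$. As long as $\rho\ge M^{-5}$, replace $\bu$ by $\textsc{Stage}(\bu,\rho,T)$ and halve $\rho$. Let $\G$ be the set of vectors that are not active. By Lemma~\ref{lem:drift}, Lemma~\ref{lem:stage} applies to each of the $O(\log M)$ stages. Each succeeds with probability at least $8^{-pN_T}=e^{-O(R^2)}=M^{-O(1)}$, because $p/T^2$ is a constant. The final ball is contained in $\G$ by the bound above. So the output lies in $\G$ with probability at least $M^{-O(\log M)}$.

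Repeat this $M^{O(\log M)}$ times, and return the $h_\bu$ that covers the most validation bags. With probability at least $1-1/M$, the validation sample is accurate and some output lies in $\G$. The returned halfspace then misses $Q$-mass at most $1/M+2/M$, and \eqref{eq:thr} bounds its false positives.\qed

\section{Omitted Proofs from Section~\ref{sec:lb}}\label{app:lb}

\subsection{Proof of Lemma~\ref{lem:g}}

All norms and expectations in this proof are with respect to $\N_1$. Let $q$ be a polynomial of degree at most $m$. Gaussian hypercontractivity \cite[Chapters 9 and 11]{OD14} states that $\|q\|_4\le3^{m/2}\|q\|_2$. Together with H\"older's inequality $\|q\|_2\le\|q\|_1^{1/3}\|q\|_4^{2/3}$, it gives $\|q\|_4\le3^{3m/2}\|q\|_1$. For large $r$ we have $3^{6m}\alpha\le r^{2/3}\alpha\le1/16$. Therefore
\[ \E[|q(z)|\ind\{z>t\}]\le\alpha^{3/4}\|q\|_4\le\tfrac12\sqrt\alpha\,\|q\|_1\;. \]
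In particular $\E[|q(z)|\ind\{z\le t\}]\ge\|q\|_1/2$, and so
\[ \big|\E[q(z)\ind\{z>t\}]\big|\le\sqrt\alpha\;\E[|q(z)|\ind\{z\le t\}]\;. \]

View the polynomials of degree at most $m$ as a subspace of $L_1((-\infty,t],\N_1)$. On this subspace, the linear functional $q\mapsto-\E[q(z)\ind\{z>t\}]$ has norm at most $\sqrt\alpha$. By the Hahn--Banach theorem and the duality of $L_1$ and $L_\infty$, it is represented by a function $g$ on $(-\infty,t]$ with $|g|\le\sqrt\alpha$. Extend $g$ by $1$ on $(t,\infty)$. Then $\E[g(z)q(z)]=0$ for every $q$ of degree at most $m$, and $\E[g(z)^2]\le2\alpha$.\qed

\end{document}
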